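\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HW}{\textsc{Hogwild!}}
\newcommand{\KM}{\textsc{KroMagnon}}
\newcommand{\ct}{\mathcal{O}(1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\var}[1]{\|#1\|_{\mathrm{var}}}
\newcommand{\xa}{x_{\mathrm{avg}}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Shuffled Sweeps for Asynchronous Stochastic Optimization\\ without Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lock-free stochastic gradient update loops over coordinates twice, once to read and once to write. We ask whether the order of these loops affects how many updates can safely overlap, and show that it changes the answer by a factor as large as the dimension, up to logarithms. Consider \HW{} or \KM{} on a least-squares problem with unit rows $a$, under an adaptive scheduler. When all loops run in the same order, the tolerated overlap is $1/\|\EE\,|a||a|^\top\|$ up to logarithmic factors, and this can equal one for orthogonal rows. When every loop is freshly shuffled, the absolute values disappear: the tolerated overlap becomes $1/\|\EE\,aa^\top\|$, the critical batch size of the synchronous method. No fixed choice of read and write orders achieves this on all problems. The convergence guarantee extends to smooth convex terms. It requires neither sparsity, nor consistent reads, nor independence between reads and samples.
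\end{abstract}

\section{Introduction}

Lock-free stochastic gradient methods let many cores update one shared vector without waiting for each other. Their success is usually explained by sparsity: updates that touch different coordinates cannot interfere~\cite{niu,mania,leblond}. Synchronous mini-batch methods need much less. For linear models they parallelize well whenever the second-moment matrix of the data has small spectral norm, that is, whenever random data points are nearly orthogonal~\cite{takac,jain}.

Mania et al.~\cite{mania} ask, in their fourth open problem, whether small correlation can also replace sparsity in the lock-free setting. The obstacle is visible in their analysis. A core sees only part of each concurrent update, and parts of orthogonal vectors can be strongly correlated. They model these parts by arbitrary diagonal sign matrices. In an actual execution, however, the parts are produced by two loops over coordinates, whose order is left to the programmer.

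In this paper, we ask whether that order matters, and we find that it decides their problem. With the usual loops the answer is negative. A scheduler can strip the signs from the data, and \HW{} can have no speedup at all on a linear system with orthonormal rows (Theorem~\ref{thm:lower}). If each loop visits its coordinates in a fresh random order, the answer is positive. Both \HW{} and its variance-reduced relative \KM{} then keep their serial rates, up to logarithmic factors, all the way to the critical batch size (Theorem~\ref{thm:upper}). This holds even if the scheduler sees every sample, every value, and the address of every pending access. Shuffling adds no shared-memory operations and does not change the iterates of a serial run.

Our proof applies the perturbed iterate framework of~\cite{mania} to blocks of samples. Its main new ingredient is a bound on the quadratic variation of any adaptive interleaving of shuffled loops (Lemma~\ref{lem:shuffle}).

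\subsection{Related work}

\HW{} is due to Niu et al.~\cite{niu}. \KM{}, a sparse asynchronous form of SVRG~\cite{svrg}, is due to Mania et al.~\cite{mania}. Later analyses of asynchronous variance reduction~\cite{leblond,zhou}, like that of~\cite{reddi}, measure interference by the largest frequency of a coordinate. Alistarh et al.~\cite{alistarh} study \HW{} under the adaptive scheduler that we use. B\"ackstr\"om et al.~\cite{backstrom} avoid inconsistent reads by publishing a new copy of the whole vector with each update.

Two earlier results give conditions close to ours. Liu et al.~\cite{kaczmarz} obtain a spectral condition on the delay for an asynchronous Kaczmarz method. They assume consistent reads and, as in~\cite{niu}, write one random coordinate per sample. Stich et al.~\cite{stich} relate the tolerable delay of \HW{} to the critical batch size, when cores read the whole vector before sampling. We compare with both in \S\ref{sec:compare}.

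Absolute values have governed asynchronous stability since the work of Chazan and Miranker~\cite{chazan}. Our lower bounds borrow from Cheung et al.~\cite{cheung} the idea of showing a reader only the increasing, or only the decreasing, updates. Both of these works treat updates that write a single coordinate.

\section{Sweeps and Perturbed Iterates}

\paragraph{Preliminaries and Notation}
We minimize
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\phi_i(A_ix),\qquad x\in\RR^d,
\]
where each $\phi_i:\RR^q\to\RR$ is convex and $L$-smooth, $q\le d$, and $0<\|A_i\|\le1$. Norms are Euclidean or spectral, $|a|$ is the entrywise absolute value, and $P_v$ projects on coordinate $v$. We write $\ct$ for absolute constants, and $\tilde{\mathcal O}$ hides logarithmic factors. We assume that $f$ has a minimizer $x^*$, and set $h(x)=f(x)-f(x^*)$.

The \emph{hyperedge} $e_i$ is the set of indices of nonzero columns of $A_i$. For a uniformly random term $s$, let $p_v=\Pr(v\in e_s)$, assumed positive, and let $D_s=\sum_{v\in e_s}p_v^{-1}P_v$. Sparsity and correlation are measured by
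\[
\Delta=\max_v p_v,\qquad \lambda=\|\Sigma\|,\quad\text{where }\Sigma=\EE_sA_s^\top A_s .
\]
Always $\lambda\le\Delta$. Any finite sum of smooth convex terms has the above form, with $A_i$ the projection on $e_i$ and $\lambda=\Delta$.

In a \emph{linear model}, $A_i$ is a single row $a_i^\top$. The mean squared correlation is then $\EE\ip{a_s}{a_{s'}}^2=\|\Sigma\|_F^2\in[\lambda^2,\lambda]$, so $\lambda$ is small exactly when correlations are. For linear models we also define
\[
\lambda_+=\|\Sigma_+\|,\quad\text{where }\Sigma_+=\EE_s|a_s||a_s|^\top,
\]
which satisfies $\lambda\le\lambda_+\le\Delta$.

The function $f$ is $L\lambda$-smooth. Standard consequences of smoothness and co-coercivity are
\begin{gather}
\|\nabla f(x)\|^2\le2L\lambda h(x),\qquad h(x')\le2h(x)+L\lambda\|x'-x\|^2,\label{eq:smooth}\\
\EE_s\|\nabla\phi_s(A_sx)-\nabla\phi_s(A_sx^*)\|^2\le2Lh(x).\label{eq:coco}
\end{gather}
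Adding the smoothness and convexity inequalities for $\phi_i$ at $A_i\hat x$ also gives, for all $x$ and $\hat x$,
\begin{equation}
\ip{x-x^*}{\nabla f_i(\hat x)}\ge f_i(x)-f_i(x^*)-\tfrac L2\|A_i(\hat x-x)\|^2.\label{eq:three}
\end{equation}

\paragraph{The Computational Model}
Algorithm~\ref{alg} describes an epoch of either method. Samples are numbered $j=0,\dots,T-1$ in the order in which they are drawn. We write $s_j$, $\hat x_j$ and $g_j$ for the term, read and direction of sample $j$, and abbreviate $A_j=A_{s_j}$, $a_j=a_{s_j}$ and $\phi_j=\phi_{s_j}$.

\begin{algorithm}[h]
\caption{One epoch of \HW{} or \KM{}}\label{alg}
\begin{algorithmic}[1]
\State $x=x_0$; for \KM{}, compute $\nabla f(x_0)$
\While{fewer than $T$ samples have been drawn, in parallel}
\State draw a uniformly random term $s$
\State \textbf{for} $v\in e_s$ \textbf{do} $[\hat x]_v=[x]_v$ \Comment{read sweep}
\State $g=\nabla f_s(\hat x)$ for \HW{}, \quad $g=\nabla f_s(\hat x)-\nabla f_s(x_0)+D_s\nabla f(x_0)$ for \KM{}
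\State \textbf{for} $v\in e_s$ \textbf{do} $[x]_v=[x]_v-\gamma[g]_v$ \Comment{write sweep}
\EndWhile
\State \Return $\xa=x_0-\gamma\sum_j(1-j/T)g_j$
\end{algorithmic}
\end{algorithm}

\begin{definition}
The loops are \emph{aligned} if every sweep visits its coordinates in increasing order. They are \emph{static} if each subset of coordinates has one read order and one write order, fixed in advance. They are \emph{shuffled} if each address is picked uniformly among those that the current sweep has not yet visited.
\end{definition}

\begin{asm}[Adaptive scheduler]\label{asm:sched}
An execution is a sequence of steps. In a step, one core draws a sample, reads one coordinate, or adds atomically to one coordinate. The address of an access is picked at the end of that core's previous step. A possibly randomized scheduler chooses which core moves next. It knows the entire past, including all addresses already picked, but not future random choices.
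\end{asm}

\begin{asm}[Bounded overlaps~\cite{mania}]\label{asm:tau}
The processing of any sample overlaps in time with that of at most $\tau$ others.
\end{asm}

Both assumptions are in force throughout. An epoch has finitely many possible executions, so all expectations below are finite.

\paragraph{Perturbed Iterates}
Following~\cite{mania}, define $x_{j+1}=x_j-\gamma g_j$. Then $x_T$ is the final content of the memory, and $\xa=\frac1T\sum_{j=1}^Tx_j$. The intermediate $x_j$ may never appear in memory. Their average is still available, since each core can accumulate its share of the sum defining $\xa$ privately.

Let $b=\tau+1$, and let \emph{block} $B_k$ consist of the samples with $kb\le j<(k+1)b$. Let $t_k$ be the step that draws sample $kb$, or $\infty$ if there is none, and let $\bar x_k$ be the content of the memory just before that step. By Assumption~\ref{asm:tau}, sample $j$ is finished before sample $j+b$ is drawn. Hence the \emph{window} $[t_k,t_{k+2})$ contains all steps of $B_k$, and only steps of $B_{k-1}\cup B_k\cup B_{k+1}$. It has at most $3b(2d+1)\le9bd$ steps.

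The read $\hat x_j$ may depend on $s_j$ and on later samples. As in the appendix of~\cite{mania}, we therefore use a past state of the memory as the reference point. With $V_k=\sum_{j\in B_k}g_j$,
\[
\|x_{kb}-\gamma V_k-x^*\|^2=\|x_{kb}-x^*\|^2-2\gamma\ip{\bar x_k-x^*}{V_k}+\gamma^2\|V_k\|^2+2\gamma\ip{\bar x_k-x_{kb}}{V_k}.
\]
For $j\in B_k$, the vector $\bar x_k$ is known before $s_j$ is drawn, and $g_j-\nabla f_{s_j}(\hat x_j)$ is a mean-zero function of $s_j$ alone. We apply \eqref{eq:three} with $x=\bar x_k$, take expectations, and sum over $k$. With $H=\EE\sum_k|B_k|\,h(\bar x_k)$, this yields
\begin{equation}
2\gamma H\le\|x_0-x^*\|^2+\gamma^2R_0+\gamma LR_1+2\gamma R_2,\label{eq:main}
\end{equation}
where the three error terms are
\[
R_0=\EE\sum_k\|V_k\|^2,\qquad R_1=\EE\sum_k\sum_{j\in B_k}\|A_j(\hat x_j-\bar x_k)\|^2,\qquad R_2=\EE\sum_k\ip{\bar x_k-x_{kb}}{V_k}.
\]
The derivation remains valid if sampling is stopped early by a rule that depends only on the past. In that case $B_k$ contains only the samples actually drawn.

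\section{Analyzing Fixed Loops}

In this section $f_i(x)=\frac12(\ip{a_i}{x}-y_i)^2$ and $\Sigma\succ0$, so $L=1$. We call a method \emph{unstable} if, for almost every $x_0$, some scheduler makes both $\EE\|x_T-x^*\|^2$ and $\EE\|\xa-x^*\|^2$ grow exponentially in $T$ along an arithmetic progression.

\begin{theorem}\label{thm:lower}
Let $p=\lfloor(\tau+1)/3\rfloor$. The following hold for both \HW{} and \KM{}.
\begin{enumerate}
\item[(i)] With aligned loops, the method is unstable whenever $\gamma p\lambda_+>4$.
\item[(ii)] Suppose that the loops are aligned and that each core reads all of $x$ before drawing its sample. The method is still unstable whenever $\gamma p\lambda_+>8\sqrt d$.
\item[(iii)] For every $d\in\{16,16^2,\dots\}$ there is a problem with unit rows and $\lambda=1/d$ on which all static loops are unstable whenever $\gamma p\ge22\,d^{3/4}$.
\end{enumerate}
\end{theorem}

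As an example, let the $a_i$ be the $d$ rows of a normalized Hadamard matrix. Gradients of distinct terms are orthogonal and $\lambda=1/d$, but $\lambda_+=1$. Serial SGD with $\gamma=1$ halves the expected squared error in $\mathcal O(d)$ updates. With aligned loops, stability forces $\gamma=\mathcal O(1/\tau)$. Under the serial schedule, which is also admissible, $\EE x_T-x^*=(1-\gamma/d)^T(x_0-x^*)$. Halving the error then takes $\Omega(\tau d)$ updates, so there is no worst-case speedup.

\begin{remark}\label{rem:batch}
Whatever the loops, the scheduler can run mini-batches of size $\tau+1$. Each multiplies $\EE x-x^*$ by $I-\gamma(\tau+1)\Sigma$. Thus no choice of loops guarantees convergence when $\gamma(\tau+1)\lambda>2$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

We group the samples into generations of size $p$, and let $T=Np$. In round $k$, generation $k$ samples and reads, while generation $k-1$ writes. This uses $2p$ cores, and each sample overlaps at most $3p-1\le\tau$ others. Let $W_k=\sum|g_j|$, the sum being over generation $k$. The samples of generation $k+1$ are independent of $W_k$.

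All three schedules use the same operation. Suppose that several writers and readers are about to access coordinate $v$. Split the increments by sign, and let $\rho_v$ be the larger of the two absolute totals. It is at least half the sum of the absolute increments. Execute that group first, and let each reader read either just before or just after the group. Each reader can thus be given either of two values, $\xi_v\pm\rho_v/2$. We call this a \emph{split} at $v$.

In each round $k\ge2$ we choose between the two values by fresh random signs. Since $g_j$ is affine in $\hat x_j$ with linear part $a_ja_j^\top$, we will have
\[
g_j=g_j^0+\zeta_ja_j .
\]
Conditionally on everything up to this round except its signs, the $g_j^0$ are fixed and the $\zeta_j$ are independent and symmetric. Put $u_k=\EE\sum|\zeta_j||a_j|$, summed over generation $k$, and $u_1=\EE W_1$. For almost every $x_0$, all residuals and all entries of $\nabla f(x_0)$ are nonzero, so $u_1$ is entrywise positive. The inequality $|\alpha+\beta|+|\alpha-\beta|\ge2|\beta|$ gives $\EE W_k\ge u_k$ entrywise.

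The variance due to the signs of the last generation gives
\[
\EE\|x_T-x^*\|^2\ge\gamma^2\,\EE\sum\zeta_j^2\|a_j\|^2\ge\gamma^2\|u_N\|^2/p .
\]
The same bound divided by $T^2$ holds for $\xa$. It therefore suffices to make $u_k$ grow exponentially.

\paragraph{Part (i)}
In round $k+1$, perform a split at $v=1,\dots,d$ in turn, among all readers and writers whose hyperedges contain $v$. Aligned loops permit this, and $\rho\ge\frac\gamma2W_k$. Give reader $j$ one random sign $\eta_j$, and show it the values $\xi_v+\eta_j\operatorname{sign}([a_j]_v)\rho_v/2$. Then $\zeta_j=\frac12\eta_j\ip{|a_j|}{\rho}$, and so
\[
u_{k+1}\ge\frac\gamma4\,\EE\sum_j|a_j||a_j|^\top W_k\ge\frac{\gamma p}{4}\,\Sigma_+u_k .
\]
Taking the inner product with a nonnegative top eigenvector of $\Sigma_+$ gives growth by a factor $\gamma p\lambda_+/4>1$ per round.

\paragraph{Part (ii)}
Use the same splits, now with all readers, and show reader $j$ the values $\xi_v+\eta_{jv}\rho_v/2$ for independent signs $\eta_{jv}$. This does not require knowing $s_j$. By Khintchine's inequality,
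\[
\EE_\eta|\zeta_j|=\frac12\,\EE_\eta\Bigl|\sum_v\eta_{jv}[a_j]_v\rho_v\Bigr|\ge\frac14\Bigl(\sum_v[a_j]_v^2\rho_v^2\Bigr)^{1/2}\ge\frac{\ip{|a_j|}{\rho}}{4\sqrt d}.
\]
The growth factor of part (i) is thus divided by at most $2\sqrt d$.

\paragraph{Part (iii)}
Write $d=r^4$ and arrange the coordinates in an $r^2\times r^2$ grid. On each horizontal and each vertical line, place the $r^2$ rows of a normalized Hadamard matrix, with entries $\pm1/r$. Then $n=2d$ and $\Sigma=I/d$.

In the first half of round $k+1$ we run the horizontal writers against the vertical readers. Cut each horizontal line, along its write order, into $r$ segments of length $r$. Give each vertical line an independent uniform phase in $\{1,\dots,r\}$. A coordinate in a $t$-th segment is a \emph{meeting point} if it is the only coordinate of that segment whose vertical line has phase $t$. Every coordinate is a meeting point with probability $\frac1r(1-\frac1r)^{r-1}\ge\frac1{er}$.

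For $t=1,\dots,r$, first advance the writers of each horizontal line to the meeting point in their $t$-th segment, if there is one. Then take the vertical lines of phase $t$ one at a time. Move the readers of each such line together along their read order, performing a split at every meeting point with signs as in part (i). After phase $r$, let the horizontal writers finish. In the second half of the round, exchange the two directions.

For a reader $j$, let $w_j$ be the sum of $|[g_{j'}]_v|$ over all $v$ on its line and all writers $j'$ of the other direction. Averaging over the phases gives $\EE|\zeta_j|\ge\frac\gamma4\cdot\frac1{er}\cdot\frac1r\cdot w_j$. Each of the $2r^2$ lines is sampled with the same probability, and the corresponding values of $w_j$ sum to $\|W_k\|_1$. Since $\|a_j\|_1=r$,
\[
\|u_{k+1}\|_1\ge pr\cdot\frac{\gamma}{4er^2}\cdot\frac{\EE\|W_k\|_1}{2r^2}\ge\frac{\gamma p}{8e\,d^{3/4}}\|u_k\|_1 .
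\]
The claim follows because $8e<22$. \qed

\section{Shuffled \HW{} and \KM{}}

We return to general terms. Define the noise level $\nu$ by
\[
\nu=\sigma^2:=\EE_s\|\nabla\phi_s(A_sx^*)\|^2\ \text{ for \HW{}},\qquad \nu=2Lh(x_0)\ \text{ for \KM{}}.
\]
For unit rows, $\sigma^2$ is the usual variance of the stochastic gradient at the optimum. Our main result shows that shuffled loops attain the limit of Remark~\ref{rem:batch} up to logarithmic factors.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0>0$ with the following property. Let $\delta\in(0,1)$ and
\[
\ell=\Bigl\lceil\log_2\frac{16d(T+\tau)}{\delta}\Bigr\rceil,\qquad\Lambda=\ell^5(\tau\lambda+\ell).
\]
Run Algorithm~\ref{alg} with shuffled loops and $\gamma\le c_0/(L\Lambda)$. For every scheduler there is an event $\mathcal G$ of probability at least $1-\delta$ such that
\begin{equation}
\EE\bigl[\mathbf 1_{\mathcal G}\,h(\xa)\bigr]\le\frac{3\|x_0-x^*\|^2}{\gamma T}+\ct\,\gamma\,(1+\gamma L\Lambda^2)\,\nu.\label{eq:rate}
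\end{equation}
For linear models, the same holds for arbitrary loop orders with $\Lambda=\ell(\tau\lambda_++\ell)$.
\end{theorem}

Suppose that $\tau\le1/\lambda$, so that $\Lambda$ is polylogarithmic. For every $\gamma\le c_0/(L\Lambda^2)$, shuffled \HW{} then satisfies the standard serial bound $\mathcal O(\|x_0-x^*\|^2/(\gamma T)+\gamma\sigma^2)$~\cite{handbook}. This is a linear speedup in the sense of~\cite{mania}: the number of updates is that of the serial method, up to a constant. For \KM{} we obtain linear convergence.

\begin{corollary}\label{cor:km}
Let $f$ be $m$-strongly convex and $\kappa=L/m$. Run shuffled \KM{} with $\gamma=c_1/(L\Lambda)$ and $T\ge24/(\gamma m)$, where $c_1>0$ is a small absolute constant. Start each epoch at the output of the previous one. After $N$ epochs, the output satisfies $h\le\epsilon$ except with probability $N\delta+2^{-N}h(x_0)/\epsilon$. An epoch needs $\tilde{\mathcal O}\bigl(n+\kappa(1+\tau\lambda)\bigr)$ gradient evaluations.
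\end{corollary}

\begin{proof}
Since $\|x_0-x^*\|^2\le2h(x_0)/m$, the right side of \eqref{eq:rate} is at most $(\frac14+\ct c_1)h(x_0)\le\frac12h(x_0)$. Apply this conditionally in each epoch, and use Markov's inequality on the intersection of the $N$ good events. As $\Lambda$ is polylogarithmic in $T$, we can take $T=\tilde{\mathcal O}(\kappa(1+\tau\lambda))$.
\end{proof}

Together with the previous section, this identifies the tolerated overlap for every least-squares problem with unit rows and $\Sigma\succ0$. At step sizes within logarithmic factors of the serial one, it is $1/\lambda_+$ for aligned loops and $1/\lambda$ for shuffled loops, again up to logarithmic factors. On the Hadamard example these values are $1$ and $d$.

\subsection{Proof of Theorem~\ref{thm:upper}}

The schedules of Theorem~\ref{thm:lower} make the memory oscillate strongly while its net displacement stays small. We measure such oscillation as follows. For a sequence of vectors $u=(u_t)$ indexed by steps, let $u(I)=\sum_{t\in I}u_t$, and define the norm
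\[
\var{u}=\max_{\mathcal I}\Bigl(\sum_{I\in\mathcal I}\|u(I)\|^2\Bigr)^{1/2},
\]
where $\mathcal I$ ranges over families of disjoint intervals.

\begin{definition}
Fix a block $B_k$ and vectors $c=(c_j)_{j\in B_k}$ in $\RR^q$, with $\|c\|^2=\sum_j\|c_j\|^2$. The \emph{read sequence} of $c$ equals $P_vA_j^\top c_j$ at the step where sample $j\in B_k$ reads coordinate $v$, and zero at all other steps. The \emph{write sequence} is defined in the same way from the writes. An execution is \emph{$\Gamma$-regular} if, for every block and every $c$, both sequences satisfy $\var{u}^2\le\Gamma\|c\|^2$.
\end{definition}

Regularity concerns all $c$ at once, so we may apply it to coefficients that depend on the execution in any way. The next lemma is the only place where shuffling is used. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:shuffle}
With probability at least $1-\delta$, an execution with shuffled loops is $\Gamma_0$-regular for $\Gamma_0=\ct\,\ell^4(b\lambda+\ell)$. For linear models and arbitrary loops, the same holds with $\Gamma_0=\ct(b\lambda_++\ell)$.
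\end{lemma}

To pass from variation to read errors, we use the dyadic decomposition familiar from the Rademacher--Menshov theorem. Note that every window has at most $9bd\le2^\ell$ steps.

\begin{lemma}\label{lem:dyadic}
Any two sequences of length at most $2^\ell$ satisfy $\bigl|\sum_{t<t'}\ip{u_t}{w_{t'}}\bigr|\le\ell\,\var{u}\var{w}$.
\end{lemma}

\begin{proof}
For each pair $t<t'$, exactly one dyadic interval $J$ has $t$ in its left half $J^-$ and $t'$ in its right half $J^+$. The sum therefore equals $\sum_J\ip{u(J^-)}{w(J^+)}$. Apply Cauchy--Schwarz to each of the $\ell$ possible lengths of $J$.
\end{proof}

Write $g_j=A_j^\top c_j+z_j$. For \HW{}, $c_j=\nabla\phi_j(A_j\hat x_j)$ and $z_j=0$. For \KM{}, $c_j=\nabla\phi_j(A_j\hat x_j)-\nabla\phi_j(A_jx_0)$ and $z_j=D_{s_j}\nabla f(x_0)$. Set
\[
Z_k=\sum_{j\in B_k}|z_j|,\qquad U_k=\Bigl(\Gamma\sum_{j\in B_k}\|c_j\|^2\Bigr)^{1/2}+\|Z_k\|.
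\]
Quantities indexed by a nonexistent block are zero.

\begin{lemma}\label{lem:path}
In a $\Gamma$-regular execution, for every $k$ and $j\in B_k$,
\begin{gather}
\|\bar x_k-x_{kb}\|\le\gamma U_{k-1},\qquad\|x_{j+1}-\bar x_k\|\le\gamma(U_{k-1}+U_k),\label{eq:drift}\\
\Bigl(\sum_{j\in B_k}\|A_j(\hat x_j-\bar x_k)\|^2\Bigr)^{1/2}\le\gamma\ell\sqrt\Gamma\,(U_{k-1}+U_k+U_{k+1}).\label{eq:read}
\end{gather}
\end{lemma}

\begin{proof}
Every sequence satisfies $\var{u}\le\|\sum_t|u_t|\|$. We use this for the $z_j$, and regularity for the $A_j^\top c_j$. The sequence of increments that $B_k$ makes to the memory then has variation at most $\gamma U_k$. Now $x_{kb}-\bar x_k$ is the sum of the increments of $B_{k-1}$ made after $t_k$, which gives the first bound. For the second, $\|x_{j+1}-x_{kb}\|\le\gamma U_k$ by the same argument, with the coefficients of the samples after $j$ set to zero.

For \eqref{eq:read}, let $\varepsilon_j=A_j(\hat x_j-\bar x_k)$ and let $w$ be the read sequence of $\varepsilon$. Let $u$ be the sequence of all increments to the memory during the window of $B_k$. A read of coordinate $v$ returns $[\bar x_k]_v$ plus the earlier increments to $v$ in this window. Hence, by Lemma~\ref{lem:dyadic},
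\[
\|\varepsilon\|^2=\sum_{j\in B_k}\ip{\hat x_j-\bar x_k}{A_j^\top\varepsilon_j}=\sum_{t<t'}\ip{u_t}{w_{t'}}\le\ell\cdot\gamma(U_{k-1}+U_k+U_{k+1})\cdot\sqrt\Gamma\,\|\varepsilon\|.\qedhere
\]
\end{proof}

\subsubsection{Truncating irregular executions}

Conditioning on regularity would bias the samples. Instead, for the analysis only, we modify the execution so that it is always regular. Take $\Gamma_0\ge1+b\lambda$ from Lemma~\ref{lem:shuffle}, and let $\mathcal G$ be the event that the execution is $\Gamma_0$-regular.

For each block, monitor three numbers, each a supremum over $\|c\|\le1$. They are the variation of the read sequence so far, the variation of the write sequence so far, and $\|\sum_jA_j^\top c_j\|$ over the samples drawn so far. Each is nondecreasing and grows by at most one per step. On $\mathcal G$ none exceeds $\sqrt{\Gamma_0}$; for the third, take a single interval in the definition of variation.

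As soon as one of these numbers exceeds $\sqrt{\Gamma_0}$, stop drawing samples. Perform all outstanding reads in one merged step, and then all outstanding writes in another. The entry of a read or write sequence at a merged step is the sum of the merged entries.

At the stopping time all monitored numbers are at most $2\sqrt{\Gamma_0}$. A merged entry equals $\sum_jA_j^\top c_j$ minus the earlier entries, so its norm is at most $4\sqrt{\Gamma_0}\|c\|$. The truncated execution is therefore always $\Gamma$-regular with
\[
\Gamma=36\Gamma_0 ,
\]
and it agrees with the true execution on $\mathcal G$. The properties of windows, inequality \eqref{eq:main}, and Lemma~\ref{lem:path} hold for it with the same proofs. From now on all quantities refer to the truncated execution.

\subsubsection{Bounding $R_0$, $R_1$ and $R_2$}

For quantities $X_k$ indexed by blocks, write $\|X\|_*=(\EE\sum_k\|X_k\|^2)^{1/2}$. Let $K^2=LH+T\nu$.

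\begin{lemma}\label{lem:errors}
If $\gamma L\ell\Gamma\le1/24$, then $\|U\|_*\le6\sqrt\Gamma K$ and
\[
\gamma^2R_0+\gamma LR_1+2\gamma R_2\le\frac\gamma2H+\ct\,\gamma^2(1+\gamma L\ell^2\Gamma^2)K^2 .
\]
\end{lemma}

\begin{proof}
For $j\in B_k$, let $\bar c_j$ be $c_j$ with $\hat x_j$ replaced by $\bar x_k$. Both $\bar x_k$ and the decision to draw sample $j$ precede $s_j$. Thus \eqref{eq:coco} gives
\begin{equation}
\EE\sum_j\|\bar c_j\|^2\le4LH+2T\nu\le4K^2.\label{eq:cbar}
\end{equation}
Next consider the $z_j$, which are nonzero only for \KM{}. The vector $y_s=\nabla f_s(x_0)-\nabla f_s(x^*)$ is supported on $e_s$ and has mean $\nabla f(x_0)$. By Cauchy--Schwarz, $[\nabla f(x_0)]_v^2\le p_v\EE_s[y_s]_v^2$. With \eqref{eq:coco} and \eqref{eq:smooth}, we obtain
\[
\EE_s\|D_s\nabla f(x_0)\|^2\le\EE_s\|y_s\|^2\le\nu,\qquad\bigl\|\EE_s|D_s\nabla f(x_0)|\bigr\|^2=\|\nabla f(x_0)\|^2\le\lambda\nu .
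\]
Without truncation the $z_j$ are independent, and truncation only decreases $Z_k$. Hence $\|Z\|_*^2\le T(1+b\lambda)\nu\le\Gamma K^2$.

\emph{The term $R_1$.} By \eqref{eq:read}, $\sqrt{R_1}\le3\gamma\ell\sqrt\Gamma\|U\|_*$. Since $\|c_j-\bar c_j\|\le L\|A_j(\hat x_j-\bar x_k)\|$,
\[
\|U\|_*\le\sqrt\Gamma\,(2K+L\sqrt{R_1})+\|Z\|_*\le3\sqrt\Gamma K+3\gamma L\ell\Gamma\,\|U\|_* .
\]
Therefore $\|U\|_*\le6\sqrt\Gamma K$ and $R_1\le324\,\gamma^2\ell^2\Gamma^2K^2$.

\emph{The term $R_0$.} Split $V_k=\mu_k+M_k+E_k$, where
\[
\mu_k=|B_k|\nabla f(\bar x_k),\quad M_k=\sum_{j\in B_k}\bigl(A_j^\top\bar c_j+z_j-\nabla f(\bar x_k)\bigr),\quad E_k=\sum_{j\in B_k}A_j^\top(c_j-\bar c_j).
\]
By \eqref{eq:smooth}, $\|\mu\|_*^2\le2L\lambda bH\le2L\Gamma H$. Each $M_k$ is a stopped sum of martingale differences, so \eqref{eq:cbar} gives $\|M\|_*\le2K+\sqrt{T\nu}\le3K$. By regularity, $\|E\|_*\le L\sqrt{\Gamma R_1}\le18\gamma L\ell\,\Gamma^{3/2}K$. Consequently,
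\[
\gamma^2R_0\le3\gamma^2(2L\Gamma H+9K^2+L^2\Gamma R_1)\le\frac\gamma4H+27\gamma^2K^2+\gamma LR_1 .
\]

\emph{The term $R_2$.} For $k\ge1$, consider
\[
\bar x_k-x_{kb}-\gamma E_{k-1}=\bar x_k-x_{(k-1)b}+\gamma(\mu_{k-1}+M_{k-1}).
\]
This vector is known before step $t_k$, because by then the samples of $B_{k-1}$ are drawn and all earlier blocks are finished. For $k=0$ the left side is zero. Its inner product with $M_k$ therefore has mean zero, and
\[
R_2=\EE\sum_k\ip{\bar x_k-x_{kb}}{\mu_k+E_k}+\gamma\,\EE\sum_k\ip{E_{k-1}}{M_k}.
\]
Using \eqref{eq:drift} and Cauchy--Schwarz,
\begin{align*}
2\gamma R_2&\le2\gamma^2\bigl(\|U\|_*\|\mu\|_*+(\|U\|_*+\|M\|_*)\|E\|_*\bigr)\\
&\le12\gamma^2\Gamma K\sqrt{2LH}+324\,\gamma^3L\ell\,\Gamma^2K^2\le\frac\gamma4H+\ct\,\gamma^3L\ell\,\Gamma^2K^2 .
\end{align*}
Adding the three bounds proves the lemma.
\end{proof}

\subsubsection{Putting it all together}

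In both cases of the theorem $\ell\Gamma\le\ct\Lambda$, so Lemma~\ref{lem:errors} applies when $c_0$ is small. Substituting it into \eqref{eq:main} gives
\[
\frac{3\gamma}2H\le\|x_0-x^*\|^2+\ct\,\gamma^2(1+\gamma L\Lambda^2)(LH+T\nu).
\]
The coefficient of $H$ on the right is at most $\ct\gamma(c_0+c_0^2)\le\gamma/2$. Thus
\[
H\le\frac{\|x_0-x^*\|^2}{\gamma}+\ct\,\gamma(1+\gamma L\Lambda^2)T\nu .
\]
It remains to pass from the memory states to the perturbed iterates. By \eqref{eq:smooth} and \eqref{eq:drift},
\[
\EE\sum_jh(x_{j+1})\le2H+4L\lambda b\gamma^2\|U\|_*^2\le2H+144\gamma^2L\Gamma^2K^2\le3H+144\gamma^2L\Gamma^2T\nu .
\]
On $\mathcal G$ all $T$ samples are drawn, and convexity gives $h(\xa)\le\frac1T\sum_jh(x_{j+1})$. Since $h\ge0$, the bound \eqref{eq:rate} follows. \qed

\subsection{Comparison with earlier analyses}\label{sec:compare}

\begin{itemize}
\item For \KM{}, the analysis of Leblond et al.~\cite{leblond} gives $\mathcal O(n+\kappa(1+\tau\sqrt\Delta))$ evaluations per halving of the error. Corollary~\ref{cor:km} replaces $\sqrt\Delta$ by $\lambda\le\Delta$, at the price of logarithmic factors. On dense data $\Delta=1$, while $\lambda$ can be $1/d$.

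\item That analysis requires reading the whole vector before sampling, and its authors leave sample-dependent reads open for \KM{}. Here the sample is drawn first, only its hyperedge is read, and the scheduler may react to it.

\item Liu et al.~\cite{kaczmarz} reach $\tau=\mathcal O(1/\lambda)$ for consistent linear systems, assuming consistent reads. Because they write one coordinate per sample, their rate per sample is slower than the serial one by a factor of about $\max_i|e_i|$, which is $d$ on dense data. We write full updates and lose only logarithms.

\item On the Hadamard example, the critical step size of Stich et al.~\cite{stich} is $d/(10(d-1+\tau))$, which is at least $1/20$ for $\tau\le d$. By Theorem~\ref{thm:lower}(ii), an adaptive scheduler makes this step size unstable once $\tau$ exceeds a constant multiple of $\sqrt d$, even though cores read before sampling. Such a step size therefore needs a restriction on the timing or on the loops. Shuffling makes any restriction on the timing beyond Assumption~\ref{asm:tau} unnecessary, up to logarithmic factors.
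\end{itemize}

\section{Conclusions and Open Problems}

The order in which a core visits coordinates is irrelevant to a serial run, yet it determines how much asynchrony a lock-free run can withstand. Aligned loops are limited by the correlations between the absolute values of the data. Shuffled loops are limited only by the correlations between the data themselves, as mini-batch methods are. These are worst-case statements about numbers of updates, and we have not measured running times.

Several questions remain.
\begin{enumerate}
\item The factor $\ell^6$ in our step size is large. Is a step size of order $1/L$ safe whenever $\tau\lambda$ is a small constant?

\item Shuffling single coordinates harms cache locality. Does shuffling cache lines or pages give a measurable gain on real hardware?

\item Static loops tolerate an overlap of at most about $d^{3/4}$ on some problems with $\lambda=1/d$. What is the best possible exponent? Does Theorem~\ref{thm:upper} survive if each term has its own random order, known to the scheduler in advance?

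\item Unlike~\cite{mania}, we assume that every term is convex, and we use this in \eqref{eq:coco} and \eqref{eq:three}. Lemma~\ref{lem:shuffle} does not involve convexity. What does it imply for nonconvex problems?
\end{enumerate}

\appendix
\section{Omitted Proofs}\label{app}

We prove Lemma~\ref{lem:shuffle} using two known inequalities.

\emph{Matrix Chernoff} \cite[Theorem~1.1]{chernoff}. Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$. Then $\Pr(\|X\|\ge t)\le d\,2^{-t/R}$ for every $t\ge6\|\EE X\|$.

\emph{Matrix Freedman} \cite[Corollary~1.3]{freedman}. Let $X_1,X_2,\dots$ be a finite sequence of $d_1\times d_2$ martingale differences of norm at most $R$, and let $\EE_o$ denote expectation given the past of $X_o$. The probability that $\|\sum_oX_o\|\ge t$, while both $\|\sum_o\EE_oX_oX_o^\top\|$ and $\|\sum_o\EE_oX_o^\top X_o\|$ are at most $\varsigma^2$, is at most
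\[
(d_1+d_2)\exp\Bigl(-\frac{t^2/2}{\varsigma^2+Rt/3}\Bigr).
\]

\subsection{Arbitrary loops}

In a linear model, a read or write sequence $u$ of a block satisfies
\[
\var{u}^2\le\Bigl\|\sum_j|c_j||a_j|\Bigr\|^2\le\Bigl\|\sum_j|a_j||a_j|^\top\Bigr\|\,\|c\|^2 .
\]
By the Chernoff bound, the matrix norm exceeds $6b\lambda_++5\ell$ with probability at most $d\,2^{-5\ell}$. A union bound over at most $T$ blocks proves the second claim of the lemma.

\subsection{Shuffled loops}

Fix a block and one type of sweep, read or write. Number the steps of its window from $1$, so that they lie in $\{1,\dots,2^\ell\}$. Dyadic intervals are those of this set, and a \emph{level} consists of the dyadic intervals of one length.

Let $o$ range over the accesses of these sweeps, and let $j$ always denote the sample to which $o$ belongs. The address $v_o$ is picked at step $\alpha_o$, and the access is performed at step $\beta_o>\alpha_o$. The next address of the sweep, if any, is picked at step $\beta_o$. Just before $v_o$ is picked, the sweep has $r_o$ unvisited coordinates, and $Q_o$ denotes the projection on them. Within each sweep,
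\begin{equation}
\sum_o\frac1{r_o}\le1+\ln d\le\ell.\label{eq:harm}
\end{equation}
Given $c$, put $u_o=P_{v_o}A_j^\top c_j$. Let $\rho=12b\lambda+5\ell$.

We first bound the variation as if each access took place when its address is picked. We then account for the scheduler's ability to hold back an access after seeing its address. Along the way we exclude some bad events. None of them depends on $c$, and each has probability at most $2^{-4\ell}$.

\subsubsection{Two matrices that the scheduler cannot affect}

Define
\[
G=\sum_jA_j^\top A_j,\qquad F=\sum_o\frac1{r_o}Q_oA_j^\top A_jQ_o .
\]
We may generate the term and the two orders of every sample in advance, and reveal them as the execution proceeds. Both matrices are thus sums of independent contributions, one per sample. These have norm at most $1$ for $G$, and at most $\ell$ for $F$ by \eqref{eq:harm}.

Fix a term $i$, let $S=A_i^\top A_i$, and let $Q$ project on a uniform $r$-subset of $e_i$. In $QSQ$, a diagonal entry of $S$ survives with probability $r/|e_i|$. An off-diagonal entry survives with probability $\vartheta r/|e_i|$, for some $\vartheta\in[0,1]$ common to all entries. Hence
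\[
\frac1r\,\EE\,QSQ=\frac{\vartheta S+(1-\vartheta)\diag S}{|e_i|}\preceq\frac{S+\diag S}{|e_i|}.
\]
Summing over $r$ and over the samples gives $\|\EE F\|\le2b\lambda$. Also $\|\EE G\|\le b\lambda$. By the Chernoff bound, outside two bad events,
\begin{equation}
\|G\|\le\rho,\qquad\|F\|\le\ell\rho.\label{eq:GF}
\end{equation}

\subsubsection{Accesses timed by their picks}

Fix a level, and consider the linear map
\[
Y:\ c\longmapsto\Bigl(\sum_{o:\,\alpha_o\in J}u_o\Bigr)_J ,
\]
where $J$ ranges over the level. As a block matrix, $Y=\sum_oY_o$. The only nonzero block of $Y_o$ is $P_{v_o}A_j^\top$, in position $(J(o),j)$, where $J(o)$ is the interval containing $\alpha_o$.

List the accesses in the order of their picks, padding the list with zero matrices to length $bd$. Let $\EE_o$ condition on the history just before $v_o$ is picked. At that moment $J(o)$, $j$, $A_j$ and $Q_o$ are known. So $\bar Y_o=\EE_oY_o$ has the single block $Q_oA_j^\top/r_o$.

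For any $c$ and any $w=(w_J)$, Cauchy--Schwarz and \eqref{eq:harm} give
\[
\Bigl|\sum_o\ip{w}{\bar Y_oc}\Bigr|\le\Bigl(\sum_o\frac{\|c_j\|^2}{r_o}\Bigr)^{1/2}\Bigl(\sum_o\frac{\|A_jQ_ow_{J(o)}\|^2}{r_o}\Bigr)^{1/2}\le\sqrt\ell\,\|c\|\Bigl(\sum_Jw_J^\top Fw_J\Bigr)^{1/2}.
\]
Under \eqref{eq:GF}, therefore, $\|\sum_o\bar Y_o\|\le\ell\sqrt\rho$.

The martingale differences $Y_o-\bar Y_o$ have norm at most $2$. The matrix $\sum_o\EE_oY_oY_o^\top$ is diagonal, and its entry at $(J,v)$ is at most $F_{vv}$. The matrix $\sum_o\EE_oY_o^\top Y_o$ is block diagonal, and its $j$-th block is $\sum_oA_jQ_oA_j^\top/r_o\preceq\ell I$, the sum being over sweep $j$. Centering only decreases these two matrices.

We apply Freedman's inequality with $\varsigma^2=\ell\rho$, with $d_1+d_2\le2^{2\ell}$, and with $t$ a large constant multiple of $\ell\sqrt\rho$. Outside one more bad event for each of the $\ell+1$ levels, $\|Y\|\le\ct\,\ell\sqrt\rho$.

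Every interval is a disjoint union of dyadic intervals, at most two from each level. By the triangle inequality over the levels, every family $\mathcal I$ of disjoint intervals satisfies
\begin{equation}
\sum_{I\in\mathcal I}\Bigl\|\sum_{o:\,\alpha_o\in I}u_o\Bigr\|^2\le\ct\,\ell^4\rho\,\|c\|^2.\label{eq:picked}
\end{equation}

\subsubsection{Accesses that are held back}

Call a set of accesses a \emph{queue} if there is a step $t$ with $\alpha_o\le t<\beta_o$ for all its members. We show that every family of disjoint queues $\mathcal Q$ satisfies
\begin{equation}
\sum_{\mathcal Q}\Bigl\|\sum_{o\in\mathcal Q}u_o\Bigr\|^2\le\ct\,\ell^4\rho\,\|c\|^2.\label{eq:queues}
\end{equation}
The idea is that the scheduler can gather many sweeps at one address only by using up long stretches of those sweeps.

Let $\omega_o=[A_j^\top A_j]_{v_ov_o}>0$. For a dyadic interval $J\ni\alpha_o$, let $\theta_{o,J}$ be the sum of $1/r_{o'}$ over the accesses $o'$ of the same sweep that are picked in $J$, up to and including $o$. This number is known before $v_o$ is picked. For each dyadic $J$ and each coordinate $v$, define
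\[
N_{J,v}=\sum_{o:\ \alpha_o\in J}\mathbf 1(v_o=v)\,\frac{\omega_o}{\omega_o+\theta_{o,J}} .
\]
The summands lie in $[0,1]$, and the conditional mean of each is at most $[A_j^\top A_j]_{vv}/(r_o\theta_{o,J})$.

Along one sweep, the numbers $\theta_{o,J}$ lie in $[1/d,\ell]$ and have increments $1/r_o$. Comparison with an integral gives $\sum_o1/(r_o\theta_{o,J})\le1+\ln(d\ell)\le2\ell$. Under \eqref{eq:GF}, the conditional means of all the summands thus total at most $2\ell G_{vv}\le2\ell\rho$, and so do their conditional variances. By the scalar case of Freedman's inequality, outside one bad event for each pair $(J,v)$,
\begin{equation}
N_{J,v}\le\ct\,\ell\rho.\label{eq:N}
\end{equation}

Let $J_o$ be the largest dyadic interval that contains $\alpha_o$ but not $\beta_o$, and put $\theta_o=\theta_{o,J_o}$. We need two observations.

First, $o$ is the last access of its sweep picked in $J_o$. Distinct accesses of a sweep thus have distinct intervals $J_o$. By \eqref{eq:harm}, those whose intervals lie in a given level have $\theta_o$ summing to at most $\ell$. Only $\ell$ levels occur, so within each sweep
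\begin{equation}
\sum_o\theta_o\le\ell^2.\label{eq:theta}
\end{equation}

Second, suppose that $o$ belongs to a queue $\mathcal Q$ at step $t$. Then $J_o$ is the left half of a dyadic interval containing $t$, which leaves at most $\ell$ possibilities for $J_o$. By \eqref{eq:N}, for every $v$,
\[
\sum_{o\in\mathcal Q:\ v_o=v}\frac{\omega_o}{\omega_o+\theta_o}\le\ct\,\ell^2\rho .
\]

We now apply Cauchy--Schwarz in each coordinate. Since $\|u_o\|^2\le\omega_o\|c_j\|^2$,
\[
\Bigl\|\sum_{o\in\mathcal Q}u_o\Bigr\|^2\le\ct\,\ell^2\rho\sum_{o\in\mathcal Q}\frac{\omega_o+\theta_o}{\omega_o}\|u_o\|^2\le\ct\,\ell^2\rho\sum_{o\in\mathcal Q}\bigl(\|u_o\|^2+\theta_o\|c_j\|^2\bigr).
\]
Within sweep $j$ we have $\sum_o\|u_o\|^2=\|A_j^\top c_j\|^2\le\|c_j\|^2$. Summing over the disjoint queues and using \eqref{eq:theta} proves \eqref{eq:queues}.

\subsubsection{Combining the two bounds}

For an interval $I=[t,t']$,
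\[
\sum_{o:\,\beta_o\in I}u_o=\sum_{o:\,\alpha_o\in I}u_o+\sum_{o:\,\alpha_o<t\le\beta_o\le t'}u_o-\sum_{o:\,t\le\alpha_o\le t'<\beta_o}u_o .
\]
As $I$ ranges over disjoint intervals, the index sets of the second sum on the right are disjoint queues, and so are those of the third. By \eqref{eq:picked} and \eqref{eq:queues}, the read or write sequence of $c$ has squared variation at most $\ct\,\ell^4\rho\,\|c\|^2$, simultaneously for all $c$.

We excluded at most $2+(\ell+1)+2^{\ell+1}d\le2^{2\ell}$ bad events. There are at most $2T\le2^\ell$ choices of block and sweep type. The total failure probability is therefore at most $2^{3\ell}\cdot2^{-4\ell}\le\delta$. \qed

\end{document}
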